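# CORAL: Online Learning of Linear Rankers from Long Lists under Query-Dependent Monotone Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online learning to rank usually compare the learner's NDCG or MAP with the surrogate loss of a linear ranker, and they say little when labels are noisy. We assume instead that labels are independent and that one linear score orders the documents of each query by expected relevance. An adversary chooses the documents. For every query it also chooses a new nondecreasing, $1/\gamma$-Lipschitz link from scores to expected relevance.

We present CORAL, a polynomial-time Certified Online Ranking ALgorithm that sees all labels of a query after ranking it. With $d$ features and lists of length $n$, with high probability, it changes its model only $O(d\log(dn/\gamma))$ times. On every other query with binary labels and $m$ relevant documents, its NDCG and average precision are within $\tilde O(\sqrt{d/m})$ of the best linear ranker in hindsight. The dependence on $1/\gamma$ is polylogarithmic. Conversely, on lists of length $d^{o(1)}$, every statistical query algorithm of polynomial complexity can be forced to lose a constant amount of precision.

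## 1 Introduction

An online ranker sorts the documents of a query, receives relevance labels, and updates its model. Wang, Wan, Zhang and Hoi [22] proposed the pairwise SOLAR algorithms for this task. Their analysis aims to show that an online ranker does almost as well, in NDCG and MAP, as the best model chosen with all the data. The bounds, however, charge that model its pairwise squared hinge loss. With noisy labels this loss grows with the number of pairs, even for a model that ranks optimally.

We study the comparison in the measures themselves. Some assumption is needed, because lists of two documents already encode agnostic learning of halfspaces. We assume that the *order* of expected relevance is linear. How scores translate into relevance may change from query to query, which is a standard reason to compare documents within a query.

For pairs, this is a form of Massart noise, under which optimal accuracy is hard to reach [7, 11, 18]. We show that long lists remove the obstacle. If a list is ranked badly and has enough relevant documents, one can efficiently find a sublist whose summed pairwise update separates the current model from the true one.

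Our contributions are: (i) an algorithm built on such certified updates; (ii) a bound on the number of badly ranked queries that does not grow with their total number, despite the noise; (iii) NDCG and MAP guarantees that depend on class imbalance only through logarithms; and (iv) a statistical query (SQ) lower bound for lists of length $d^{o(1)}$. The results are theoretical, and we have not optimized the running time or the logarithmic factors.

Section 2 discusses earlier work. Section 3 describes the model and the algorithm, which Section 4 analyzes. Section 5 treats short lists, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Learning to Rank

Chaudhuri and Tewari [6] obtain bounded cumulative NDCG and AP loss when a linear ranker separates the realized labels with a margin. Without separability, their bounds involve a surrogate loss, as in [22]. Query-dependent monotone transformations appear in monotone retargeting [1]. Fotakis et al. [13] learn linear rankings under bounded noise with Gaussian features.

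The closest model is that of Diakonikolas, Kontonis, Tzamos and Zarifis [10], in which expected rewards on adversarial lists follow a linear order. They assume a reward gap and a geometric margin, and they guarantee an advantage over a *random* choice under bandit feedback. We use full feedback and compete with the optimal ranking. We know of no published polynomial-time guarantee of this kind for adversarial lists and links.

### 2.2 Online Learning and Unknown Links

The Isotron and its successors [14, 15, 16, 17] learn with one unknown link, at a cost polynomial in its Lipschitz constant. From this line we take the idea of multiplying residuals by the true score minus the inverse link of the forecast. Cai et al. [5] allow task-dependent links under i.i.d. sampling and derivative bounds.

We also use defensive forecasting [21], online leverage scores [8], outlier removal [3, 12], and Vaidya's cutting-plane method [20]. Combining threshold calibration with other tests is known from online omniprediction [19]. Our lower bound hides a polynomial in the feature map, as in [11, 18], and interpolates parity on the middle Hamming weights, as in [2].

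## 3 CORAL — Online Learning to Rank with Certified Updates

### 3.1 Problem Formulation

There are $T$ queries. For each one, an adversary who knows the past chooses $n\ge2$ vectors $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$. It also chooses label distributions on $[0,1]$ with means $p_1,\dots,p_n$. The learner displays the documents in decreasing order of $w\cdot x_i$, breaking ties by index. The labels $y_i$ are then drawn independently and revealed.

We assume that there is one unknown $u$ with $\|u\|\le1$ such that, within every query,

$$p_i>p_j\quad\Longrightarrow\quad u\cdot(x_i-x_j)\ge\gamma(p_i-p_j).\tag{1}$$

Here $\gamma\in(0,1]$ is known. Equivalently, $p_i$ is a nondecreasing $1/\gamma$-Lipschitz function of $u\cdot x_i$, and the function may depend on the query.

Write $\mu=\sum_ip_i$. The *deficit at cutoff $k$* is the sum of the $k$ largest $p_i$ minus the sum of $p_i$ over the first $k$ displayed documents.

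**Conventions.** Let $\delta\in(0,1)$ be the allowed failure probability, and put

$$L=C_0+\ln\frac{ndT}{\gamma\delta},\qquad \lambda=\frac{\gamma}{n^2},\qquad \tilde x=(x,1),\qquad \mathcal G=\Big\{\frac1n,\frac2n,\dots,1\Big\}.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and the absolute constant $C_0$ is chosen large compared with them. The notation $\tilde O$ hides powers of $L$. "W.h.p." means with failure probability $e^{-CL}$, for a constant $C$ as large as needed. All union bounds in the analysis of CORAL involve $e^{O(L)}$ events. Running time counts real arithmetic operations and square roots.

### 3.2 Forecasting Relevance within a Query

After a query has been ranked, CORAL replays its documents to a forecaster. The forecaster is given an integer $R\ge dL^2$, and it announces $q_i\in\mathcal G$ before reading $y_i$. It makes the residuals nearly uncorrelated with linear functions. A few extreme scores could hide a correlation, so it also does this after repeatedly reducing the weights of high-leverage documents.

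**Groups and chains.** A *group* is an interval $I$ with endpoints in $\mathcal G$ and $v:=\max I\le2\min I$. It owns one *chain* of each depth $h=2^{\lceil\log_2n\rceil},\dots,2,1$. A chain has $h$ *layers*, each storing a matrix $A$ initialized to $\lambda^2\mathrm{Id}_{d+1}$.

A document enters the deepest chain of every group containing its forecast. It enters each chain with weight $a=1$, and each layer in turn does the following:

1. Lower $a$, if necessary, to the largest value for which $z=a\tilde x$ satisfies $z^\top A^{-1}z\le v$.
2. Record $a$, $z$ and $\sigma=(z^\top A^{-1}z/v)^{1/2}\in(0,1]$.
3. Add $zz^\top$ to $A$, and pass on the weight $a(1-\sigma/2)$.

The document *settles* in the chain if its $h$ values of $\sigma$ sum to less than 1. Otherwise it enters the group's next chain, if there is one.

The *anchors* of a layer are its documents, preceded by $d+1$ artificial anchors. For the artificial anchors, $z_j$ is $\lambda$ times a coordinate vector and $\sigma_j=v^{-1/2}$. The matrix just after document $i$ is therefore $A_i=\sum_{j\le i}z_jz_j^\top$.

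**Tests.** A test assigns a number $c_i$ to each document $i$. There are four kinds:

- (T1) For each layer and each possible anchor $j$, take $c_i=z_j^\top A_i^{-1}z_i/(v\sigma_j)$ for $i\ge j$.
- (T2) For each layer and each $\theta\in\mathcal G$, take $c_i=a_i\mathbf 1[q_i\ge\theta]/\sqrt R$.
- (T3) For each group, take the indicator that document $i$ enters it and never settles.
- (T4) Take $c_i=1/8$.

A value is zero whenever its formula does not apply. With each test $c$ we also include $-c$ and $c^2/2$.

**Forecasts.** Each test has the capital $K_c=\prod_{j<i}(1+c_j(y_j-q_j)/2)$. Let $G(\theta)=\sum_cK_cc_i$, where $c_i$ is evaluated as if $q_i=\theta$.

If $G(1/n)\le0$, forecast $1/n$. Otherwise, if $G(1)\ge0$, forecast 1. Otherwise, take adjacent grid points with $G(\theta)>0\ge G(\theta+1/n)$, and randomize between them so that $\mathbb E\,G(q_i)=0$.

Define the cost of a forecast on the wrong side of $\theta$ by

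$$\mathrm{err}_\theta(i)=|p_i-\theta|\,\mathbf 1[(p_i-\theta)(q_i-\theta)\le0].$$

**Proposition 1.** *Suppose the forecaster reads a fixed sequence of at most $n$ documents that satisfy (1), have independent labels, and have $\sum_ip_i\le R$. Then w.h.p. $\sum_i\mathrm{err}_\theta(i)\le L^8\sqrt{dR}$ for every $\theta\in[0,1]$.*

The proof is in Appendix A.

### 3.3 The Certified Pairwise Update

Suppose a query was displayed using $w$ with $\|w\|\le2$. Number its documents in displayed order. The procedure CUT works as follows.

1. Set $R=\lceil2\sum_iy_i+dL^2\rceil$ and $E=L^9\sqrt{dR}$, and start a new forecaster.
2. For each document, obtain $q_i$ and then toss a fair coin. On heads, let the forecaster process the document and its label. On tails, *hold out* the document and leave the forecaster unchanged.
3. For each cutoff $k<n$, put $f_i=w\cdot(x_i-x_k)+\lambda$ for $i\le k$, and $f_i=w\cdot(x_i-x_k)-\lambda$ for $i>k$. A *band* consists of the documents on one side of the cutoff that share a value of $\lfloor\log_{3/2}|f_i|\rfloor$. Each cutoff has $O(L)$ bands.
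4. Range over all cutoffs, upper bands, lower bands, and pairs $\alpha<\beta$ in $\mathcal G$. Let $U$ be the held-out documents of the upper band with $q_i\le\alpha$. Let $V$ be those of the lower band with $q_i\ge\beta$. Drop the last members of the larger set so that both have the same size $j$. If $j(\beta-\alpha)\ge6E$, then $S=U\cup V$ is a *candidate*.
5. Trim each candidate by repeatedly deleting the first $i\in S$ with
$$\tilde x_i^\top\Big(\lambda^2\mathrm{Id}+\sum_{i'\in S}\tilde x_{i'}\tilde x_{i'}^\top\Big)^{-1}\tilde x_i>\frac{dL^2}{j}.$$
6. For each trimmed candidate, with mean label $\bar y$, form the summed pairwise update
$$g=\frac1{|S|}\sum_{i<i'\in S}(y_i-y_{i'})(x_i-x_{i'})=\sum_{i\in S}(y_i-\bar y)x_i.$$
Return one with $g\cdot w\le\gamma/n$. If there is none, return nothing.

**Proposition 2.** *Under (1), the following hold w.h.p. Any returned vector satisfies $g\cdot u\ge2\gamma/n$. If nothing is returned, the deficit at every cutoff is at most $L^{15}\sqrt{d\mu}$.*

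The proof is in Appendix B.

We use Vaidya's method [20] in the following form. It proposes points $w$, and each is answered by a halfspace $\{w':g\cdot w'\ge g\cdot w\}$ with $g\ne0$. Suppose all these halfspaces contain one ball of radius $r<1$ lying in the ball of radius 2. Then only $O(d\log(2d/r))$ answers can occur, and each is processed in polynomial time. We answer any proposal with $\|w\|>2$ immediately with $g=-w$.

```
Algorithm 1: CORAL
w <- first proposal of Vaidya's method with norm at most 2
for t = 1, ..., T do
    rank the documents of query t by w, then read their labels
    if CUT returns a vector g then
        answer the proposal w with g
        w <- next proposal with norm at most 2
end for
```

## 4 Theoretical Analysis

We first relate counts of relevant documents to the IR measures. For binary labels with $m\ge1$ relevant documents at ranks $r_1<\dots<r_m$,

$$\mathrm{AP}=\frac1m\sum_j\frac j{r_j},\qquad \mathrm{NDCG}=\frac{\sum_j1/\log_2(1+r_j)}{\sum_j1/\log_2(1+j)}.$$

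**Lemma 1.** *Let $s\ge0$ be an integer. Suppose that at every cutoff, one ranking contains at most $s$ fewer relevant documents than another. Then its AP is smaller by at most $s(1+\ln m)/m$, and its NDCG by at most $s\log_2(1+m)/m$.*

*Proof.* Let $r_j'$ be the ranks in the second ranking. Then $r_j\le r'_{j+s}$ for $j\le m-s$. The loss in AP is at most $\frac1m\sum_j\min(j,s)/r_j'$, and $r_j'\ge j$. The numerator of NDCG loses at most $s$, and its denominator is at least $m/\log_2(1+m)$. ∎

**Theorem 1.** *In the model of Section 3.1, CORAL takes time polynomial in $n$, $d$ and $L$ per query. With probability at least $1-\delta$, it changes its model on only $O(d\log(dn/\gamma))$ queries, and on every other query $t$ its deficit at every cutoff is at most $L^{15}\sqrt{d\mu_t}$.*

*Proof.* There are polynomially many layers, tests and candidates, which gives the running time.

Apply Proposition 2 to each query, conditionally on the past. A returned $g$ satisfies $\|g\|\le n$ and $g\cdot u\ge2\gamma/n$. Every $w'$ within distance $\gamma/n^2$ of $u$ therefore satisfies $g\cdot w'\ge\gamma/n\ge g\cdot w$. Vaidya's bound with $r=\gamma/n^2$ limits the number of updates. Proposition 2 bounds the deficit on the remaining queries. ∎

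**Theorem 2.** *Suppose also that labels are binary, and let $m_t$ be the number of relevant documents in query $t$. With probability at least $1-\delta$, the following hold on all but $O(d\log(dn/\gamma))$ of the queries with $m_t\ge1$, simultaneously for all linear rankers $w'$.*

*(a) At every cutoff, CORAL displays at most $L^{16}\sqrt{dm_t}$ fewer relevant documents than $w'$.*

*(b) Its AP and NDCG are at least those of $w'$ minus $L^{18}\sqrt{d/m_t}$.*

*In particular, if all $m_t\ge m\ge1$, then*

$$\mathrm{MAP}(\mathrm{CORAL})\ge\max_{w'}\mathrm{MAP}(w')-L^{18}\sqrt{\frac dm}-O\Big(\frac{d\log(dn/\gamma)}T\Big),$$

*and the same holds for mean NDCG.*

*Proof.* Part (a) is trivial if $m_t<d$, so assume $m_t\ge d$. A linear ranking is determined by the signs of $\binom n2$ linear forms in $w'$. Hence a query has at most $n^{2d}$ such rankings.

By Bernstein's inequality, w.h.p. every prefix of every such ranking has $|\sum(y_i-p_i)|=O(\sqrt{\mu_tdL}+dL)$, and $\mu_t\le2m_t+O(L)$. Together with Theorem 1, this gives (a). Lemma 1 gives (b). ∎

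**Tightness.** The bound in (a) is optimal up to logarithms, even for a learner that knows $u$. Let $d$ be even and divide $n$. Take $n/d$ copies of each coordinate vector, all with $p_i=1/2$. Any learner has $n/4$ relevant documents in its top half in expectation. In hindsight, pair up the coordinates and put the better one of each pair in the top half. This gains $\Omega(\sqrt{n/d})$ per pair in expectation, and $\Omega(\sqrt{dn})$ in total.

**Changing intent.** Suppose $u$ changes $s$ times between queries. Restart Vaidya's method whenever it exceeds its bound on the number of answers. Every completed run contains a change of $u$. Both theorems therefore hold with $O((s+1)d\log(dn/\gamma))$ exceptional queries.

## 5 A Lower Bound for Short Lists

Theorem 2 needs slightly more than $d$ relevant documents per query. This is not required statistically for competing with $u$ on average. For i.i.d. queries, exhaustive search over linear rankers has excess risk $O(\sqrt{d\log(nT)/T})$ at any list length. We show that there is a computational obstacle.

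An SQ algorithm [9] submits functions with values in $[-1,1]$ of an *entire labeled list*. It receives their expectations up to a given tolerance. Its output may be any rule for ordering unlabeled lists.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For each $K\ge1$ there is $c>0$ such that the following holds for all large $d$ and all even $n$ with $2\le n\le d^c$.*

*Take any algorithm making at most $d^K$ SQ calls of tolerance $d^{-K}$. There are a distribution of queries in the model of Section 3.1, with binary labels and $\gamma\ge d^{-C}$, and a valid oracle for it, on which the algorithm fails. Namely, with probability at least $0.9$, its output has expected precision at cutoff $n/2$ at least $1/20$ below that of $u$.*

The proof is in Appendix C. The theorem concerns SQ algorithms only. The construction uses parities, and it does not exclude algebraic methods such as [4].

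## 6 Conclusions and Future Work

Under a linear relevance order and independent labels, queries with $\tilde O(d/\varepsilon^2)$ relevant documents suffice for an efficient online ranker to come within $\varepsilon$ of the best linear model in NDCG and AP, on all but $\tilde O(d)$ queries. For SQ algorithms of polynomial complexity, lists of length $d^{o(1)}$ do not suffice for near-optimal precision.

We leave open: (i) the range of list lengths between $d^{o(1)}$ and $d$; (ii) a version of CUT that runs in nearly linear time; and (iii) feedback on only the top of the list.

## Appendix A: Proof of Proposition 1

Write $e_i=p_i-q_i$ and $W=L^4\sqrt{dR}$.

### A.1 All tests are passed

In each layer, the Sherman–Morrison formula gives $A_i^{-1}z_iz_i^\top A_i^{-1}\preceq A_{i-1}^{-1}-A_i^{-1}$. Telescoping over the documents $i\ge j$ gives

$$\sum_i(z_j^\top A_i^{-1}z_i)^2\le v\sigma_j^2$$

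for every anchor $j$. Thus each test (T1) has $\sum_iq_ic_i^2\le1$. By Cauchy–Schwarz it also has $|c_i|\le\sigma_i\le1$. So all tests take values in $[-1,1]$.

Let $Z$ be the total capital, so that $|G|\le Z$. One step changes $Z$ by $G(q_i)(y_i-q_i)/2$. In each of the three forecasting cases, the expectation of this change is at most $Z/(2n)$. Hence w.h.p. every final capital is at most $e^{O(L)}$.

For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. Given the forecast, we also have $\mathbb E(y_i-q_i)^2\le p_i+q_i$. It follows that

$$K_c^{-1}\exp\Big(\tfrac12\sum c_ie_i-\tfrac12\sum c_i^2(p_i+q_i)\Big)$$

is a supermartingale. So w.h.p. every test satisfies $\sum c_ie_i\le O(L)+\sum c_i^2(p_i+q_i)$.

Applied to the test $c^2/2$, this yields $\sum c_i^2p_i\le O(L)+3\sum c_i^2q_i$. Applied to $\pm c$, it then yields

$$\Big|\sum_ic_ie_i\Big|\le O(L)+4\sum_iq_ic_i^2\tag{2}$$

for all tests (T1)–(T4). The rest of the proof is deterministic.

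### A.2 Consequences for one chain

Test (T4) gives $\sum_iq_i\le3R$. In any layer, the determinant lemma gives

$$v\sum_i\sigma_i^2\le2\sum_i\ln(1+v\sigma_i^2)\le2(d+1)\ln(1+2n/\lambda^2)=:\Lambda=O(dL),$$

where the sums run over its documents.

A document that does not settle in a chain of depth $h$ has $\sum\sigma^2\ge1/h$ over that chain's layers. So there are at most $h^2\Lambda/v$ such documents. Taking $h=1$ and using (T3), the documents that never settle in a group have $\sum|e_i|=O(\Lambda)\le W$.

Now fix a chain of depth $h$ that receives $N$ documents. We have $vN\le4h^2\Lambda$ by the preceding count, or trivially if the chain is the deepest. We also have $vN\le2\sum_i q_i\le6R$. Put $\Delta=vL^3/h$, and let $\kappa=O(L)$ bound the right side of (2) for tests (T1). In every layer of the chain,

$$\kappa v\sum_i\sigma_i\le\kappa\sqrt{vN\Lambda}\le W,\qquad \Delta N\le2L^3\sqrt{vN\Lambda}\le W.\tag{3}$$

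Tests (T2) give

$$\Big|\sum_ia_ie_i\mathbf 1[q_i\ge\theta]\Big|\le W\qquad(\theta\in\mathcal G).\tag{4}$$

For $\nu\in\mathbb R^{d+1}$ we have the identity $\nu\cdot z_i=\sum_{j\le i}(\nu\cdot z_j)\,z_j^\top A_i^{-1}z_i$, with $j$ running over anchors. Multiply it by $e_i$, sum over documents, and apply (T1) to each anchor:

$$\Big|\sum_ia_ie_i\,\nu\cdot\tilde x_i\Big|\le\kappa v\sum_ia_i\sigma_i|\nu\cdot\tilde x_i|+\kappa\lambda\|\nu\|_1.\tag{5}$$

### A.3 The chain removes extreme scores

Let $s_i=u\cdot x_i$. For real $\theta$, define the inverse link

$$\varphi(\theta)=\gamma\theta+\max\big(\{-2\}\cup\{s_i-\gamma p_i:p_i<\theta\}\big).$$

It increases at rate at least $\gamma$, and it maps $[0,1]$ into $[-2,3]$. By (1), $s_i\le\varphi(\theta)$ if $p_i<\theta$, and $s_i\ge\varphi(\theta)$ if $p_i\ge\theta$.

For the fixed chain, with group $I$, put

$$\theta_-=\min I-\Delta,\qquad\theta_+=\max I+\Delta,\qquad b=\varphi(\theta_+)-\varphi(\theta_-)\ge2\gamma\Delta\ge\lambda.$$

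Call a document *near* if $p_i\in[\theta_-,\theta_+)$, and *far* otherwise. Call the chain *wide* if the length $|I|$ exceeds $\Delta$, and *narrow* otherwise.

Define a function $\tau$ on $I$ as follows. For a wide chain, $\tau=\varphi$. For a narrow chain, $\tau$ is the constant $(\varphi(\theta_-)+\varphi(\theta_+))/2$. Put $D_i=s_i-\tau(q_i)$. We claim that

$$\sum_{\text{far, settled}}|e_iD_i|\le24Wb.\tag{6}$$

Far documents have $e_iD_i\ge0$ and $|e_i|\ge\Delta$. Near documents have $|D_i|\le b$. In every layer, $\sum_{\rm near}a_ie_iD_i\ge-2Wb$. Indeed, in a wide chain every term is nonnegative. In a narrow chain, near documents have $|e_i|\le2\Delta$, and (3) applies.

Let $\tau_0=\tau(\min I)$, so that $|\tau_0|\le3+b$. Apply (5) to the affine function $s_i-\tau_0$, and use $|s_i-\tau_0|\le|D_i|+b$. The last term of (5) is at most $\kappa(\sqrt d+4)b\le Wb$.

The function $\tau(q)-\tau_0$ is a nonnegative combination of threshold indicators with total weight at most $b$. By (4), its contribution is at most $Wb$ in absolute value. Combining these bounds with (3), in layer $l$ we obtain

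$$P_l:=\sum_{\rm far}a_i|e_iD_i|\le\kappa v\sum_{\rm far}a_i\sigma_i|D_i|+6Wb.$$

Define $P_{h+1}$ using the weights that leave the last layer. Suppose that $P_h>12Wb$. Weights never increase, so $P_l>12Wb$ for all $l\le h$. Consequently

$$P_l-P_{l+1}\ge\frac\Delta2\sum_{\rm far}a_i\sigma_i|D_i|\ge\frac{L^3}{4\kappa h}P_l.$$

Thus $P_{h+1}\le e^{-\Omega(L^2)}P_1$. But $P_1\le n(4+b)\le e^{O(L)}b$, while $P_{h+1}\ge P_h/2>b$. This contradiction shows that $P_h\le12Wb$.

A settled document never had its weight lowered in step 1, since that would give $\sigma=1$. Its weight in layer $h$ is therefore at least $1/2$. This proves (6).

### A.4 Summing over groups

Fix $\theta\in[0,1]$. Call $i$ *wrong* if $\mathrm{err}_\theta(i)>0$, and note that $\mathrm{err}_\theta(i)\le|e_i|$.

We partition $\mathcal G$ as follows. The grid points at distance less than $1/n$ from $\theta$ become singletons. Split $[1/n,\theta-1/n]$ and $[\theta+1/n,1]$ into $O(L)$ real intervals, called *cells*, on each of which $|\varphi-\varphi(\theta)|$ varies by a factor of at most 2. This is possible because that quantity lies in $[\gamma/n,5]$.

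In each half of a cell, collect the grid points by the dyadic scale of their distance to the nearer endpoint. Points at distance less than $1/n$ from it become singletons. We obtain $O(L^2)$ intervals $I$. Each is a singleton, or stays inside its cell when extended by $|I|$ on both sides. In particular, each is a group.

Consider a chain of one of these groups.

- If it is narrow, far documents have $|D_i|\ge b/2$. By (6) and (3), its settled documents have $\sum|e_i|\le48W+2W$.
- If it is wide, $[\theta_-,\theta_+]$ lies in the cell. Every wrong document is then far, and has $|D_i|\ge\min_\pm|\varphi(\theta_\pm)-\varphi(\theta)|\ge b$. By (6), the wrong settled documents have $\sum|e_i|\le24W$.

Each group has $O(L)$ chains, and its documents that never settle contribute at most $W$. The total is $O(L^3W)\le L^8\sqrt{dR}$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Preliminaries

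W.h.p. $\mu\le R=O(\mu+dL^2)$. Since $R$ depends on the labels, we analyze CUT for each fixed integer $R$ between $\max(\mu,dL^2)$ and $2n+dL^2+1$, and take a union bound.

Conditionally on the coins, Proposition 1 applies to the processed documents. Moreover, $\mathrm{err}_\theta(i)\in[0,1]$ is determined before coin $i$ is tossed, and $(e^{z/4}+e^{-z/2})/2\le1$ on $[0,1]$. Hence $\exp(\frac14\sum_{\rm tails}\mathrm{err}_\theta-\frac12\sum_{\rm heads}\mathrm{err}_\theta)$ is a supermartingale. So w.h.p.

$$\sum_{i\text{ held out}}\mathrm{err}_\theta(i)\le E\qquad(\theta\in\mathcal G).\tag{7}$$

Given the coins, forecasts and processed labels, all trimmed candidates are fixed. Their labels remain independent with means $p_i$. We use this conditioning whenever we bound label noise below.

Each deletion in step 5 multiplies the determinant by at most $1-dL^2/j$. The logarithm of the determinant can fall by only $O(dL)$ in total, so at most $j/2$ documents are deleted. From now on $U$, $V$ and $S$ denote the trimmed sets. By (7),

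$$j/2\le|U|,|V|\le j,\qquad\sum_U(p_i-\alpha)_+\le E,\qquad\sum_V(\beta-p_i)_+\le E.\tag{8}$$

### B.2 Every candidate gives a valid update

All vectors and sums here are over $S$, and $N=|S|$. Let $\mathrm{dev}(p)=\min_c\sum|p_i-c|$. Pairing members of $U$ with members of $V$ gives

$$\mathrm{dev}(p)\ge j(\beta-\alpha)/2-2E\ge E.$$

Let $s_i=u\cdot(x_i-x_{i_0})$, where $i_0\in S$ has a median true score. Then $\|s\|_1=\mathrm{dev}(s)$, and (1) gives $\|s\|_1\ge\gamma E$. Put $s'=s-\bar s$ and $\Gamma=\sum p_is_i'$. The quantity $g\cdot u=\sum y_is_i'$ has mean $\Gamma$.

Since $p$ and $s$ are similarly ordered,

$$\Gamma\ge\mathrm{dev}(p)\,\mathrm{dev}(s)/N\ge E\|s\|_1/N.\tag{9}$$

To see the first inequality, write each vector as a constant plus a nonnegative combination of prefix indicators in the common order. Prefixes of lengths $k\le k'$ contribute $k(N-k')/N\ge\min(k,N-k)\min(k',N-k')/N$. Bilinearity and the triangle inequality for $\mathrm{dev}$ give the claim.

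The trimming rule and Cauchy–Schwarz give

$$\|s\|_\infty^2\le\frac{dL^2}j\big(\|s\|_2^2+2\lambda^2\big)\le\frac{2dL^2}j\|s\|_\infty\|s\|_1,$$

where we used $\|s\|_\infty\|s\|_1\ge\gamma^2E^2/n\ge2\lambda^2$. With (9) and $N\le2j$, this yields $\|s'\|_\infty\le8dL^2\Gamma/E$.

The negative part $s'_-$ is ordered oppositely to $p$. Chebyshev's sum inequality therefore gives

$$\sum p_i|s'_i|=\Gamma+2\sum p_i(s_i')_-\le\Gamma+\frac{2R}N\|s\|_1\le\Gamma\Big(1+\frac{2R}E\Big).$$

Recall that $E\ge L^{10}d$ and $E^2=L^{18}dR$. Each term of $\sum y_is_i'$ thus has size $O(\Gamma/L^8)$, and the total variance is $O(\Gamma^2/L^8)$. By Bernstein's inequality, w.h.p.

$$g\cdot u\ge\Gamma/2\ge\gamma E^2/(2n)\ge2\gamma/n.$$

### B.3 A large deficit produces an update

Suppose the deficit at some cutoff $k$ exceeds $L^4E$. List the means in the top $k$ in increasing order as $p^-_1,p^-_2,\dots$. List the other means in decreasing order as $p^+_1,p^+_2,\dots$. The deficit equals $\sum_{i\le\min(k,n-k)}(p_i^+-p_i^-)_+$.

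Since $\sum_{i\le n}1/i=O(L)$, some index $i_*$ has a gap $\Delta=p^+_{i_*}-p^-_{i_*}$ with $i_*\Delta=\Omega(L^3E)$. In particular $\Delta\ge20/n$. We can therefore choose grid points

$$\alpha\in p^-_{i_*}+[\Delta/5,\Delta/4],\qquad\beta\in p^+_{i_*}-[\Delta/5,\Delta/4].$$

Some upper band has $\Omega(L^2E/\Delta)$ documents with $p_i\le p^-_{i_*}$. Some lower band has that many with $p_i\ge p^+_{i_*}$. These sets do not depend on the coins, so w.h.p. at least a third of each is held out.

By (7), at most $5E/\Delta$ held-out members of each set fail the respective condition $q_i\le\alpha$ or $q_i\ge\beta$. These choices thus give a candidate with $j\ge LE/\Delta$, and hence with $j(\beta-\alpha)\ge16E$.

For some $a,b>0$ we have $f_i\in[a,3a/2]$ on $U$ and $-f_i\in[b,3b/2]$ on $V$. Neither set exceeds two thirds of $S$, so $\bar f\in[-b,a]$. Thus $r=f-\bar f$ is nonnegative on $U$ and nonpositive on $V$, and

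$$\|r\|_\infty\le\tfrac32(a+b),\qquad\|r\|_1\ge\tfrac j2(a+b).$$

As $\sum r_i=0$, we may subtract $(\alpha+\beta)/2$ from every $p_i$. Then (8) gives

$$\sum p_ir_i\le-\frac{\beta-\alpha}2\|r\|_1+2E\|r\|_\infty\le-(a+b)E.$$

By Bernstein's inequality, w.h.p. $\sum(y_i-p_i)r_i\le\|r\|_\infty\,O(\sqrt{LR}+L)\le(a+b)E$. Therefore

$$g\cdot w\le\sum y_ir_i+n\lambda\le\gamma/n,$$

and CUT returns a vector.

So if nothing is returned, every deficit is at most $L^{13}\sqrt{dR}$. For $\mu\ge d$, this is at most $L^{15}\sqrt{d\mu}$. For $\mu<d$, every deficit is at most $\mu\le\sqrt{d\mu}$ anyway. ∎

## Appendix C: Proof of Theorem 3

Notation in this appendix is local. Most lists will carry a strong signal. On the remaining rare lists, tiny changes to the link cancel the statistics that would reveal it.

### C.1 The distribution

Let $M=4\lceil2K\log_2d\rceil$, and let $\alpha\in(0,1/2)$ be a small constant depending on $K$. Put $\varepsilon=e^{-\alpha^2M/4}$ and $r=\lceil2/\alpha^2\rceil$. Choose $c\le1/3$ so that $2(25n^2)^r\varepsilon\le1$ for all $n\le d^c$ and all large $d$.

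The secret consists of an $M$-subset $S_k\subset[2M]$ and a sign $\zeta_k$ for each position $k\in[n]$. A list is generated from independent uniform strings $\omega_k\in\{\pm1\}^{2M}$. Let $h_k$ count the entries $-1$ of $\omega_k$ in $S_k$. Define

$$\psi(h)=\big(1-(1-2h/M)^2\big)^{M/4},\qquad B_k=\zeta_k(-1)^{h_k}\psi(h_k).$$

The *window* is the set of integers $h$ with $|1-2h/M|\le\alpha$. Let $I_k$ indicate that $h_k$ lies in it. We use the following facts.

- We have $|B_k|\le1$ always, and $|B_k|\le\varepsilon$ outside the window.
- Hoeffding's inequality gives $\Pr(I_k=0)\le2\varepsilon^2$.
- Bernoulli's inequality gives $\mathbb E|B_k|\ge3/4$.
- Since $\psi$ has degree $M/2$, the Fourier support of $B_k$ consists of subsets of $S_k$ of size at least $M/2$. In particular, $\mathbb EB_k=0$.

For nonempty $J\subseteq[n]$, put

$$C_J=\begin{cases}\prod_{k\in J}B_k\prod_{k\notin J}I_k,&|J|\le r,\\[2pt] \prod_{k\in J}B_kI_k\prod_{k\notin J}I_k,&|J|>r.\end{cases}$$

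Let $\pi_k=1/2+k/(50n)$. A list is *regular* if all $I_k=1$, and in that case we set $p_k=\pi_k+B_k/4$.

On an irregular list, set $p_k=\pi_k+\xi_k/(100n)$. Here $\xi\in\{\pm1\}^n$ is drawn with density

$$1+\sum_{1\le|J|\le r}(25n)^{|J|}C_J\prod_{k\in J}\xi_k$$

relative to the uniform law. This density is nonnegative by the choice of $c$, since $|C_J|\le\varepsilon$ on irregular lists. On these lists $p_k$ is nondecreasing in $k$. Given $p$, the labels are independent Bernoulli variables.

### C.2 The model assumption holds

Let $D=\alpha M+O(1)$ be the size of the window, and put $F=(2eM/D)^{2D}$. Choose $\alpha$ small enough that $F\le\sqrt d$ for large $d$.

Let $P$ be the polynomial of degree below $D$ that equals $(-1)^h\psi(h)$ on the window. Let $Q(h)=\prod_{j\in\rm window}(h-j)^2/(D!)^2$. Then $Q$ vanishes on the window and is at least 1 at every other integer. On $\{0,\dots,M\}$, Lagrange's formula gives $|P|\le(2M)^{D-1}/(D-1)!\le F$, and also $Q\le F$.

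Give document $k$ the score

$$s_k=\pi_k+\tfrac14\zeta_kP(h_k)+2Fk\sum_{l=1}^nQ(h_l).$$

On regular lists, $s_k=p_k$. On irregular lists, $s_{k+1}-s_k\ge1$. In both cases $p_i>p_j$ implies $s_i-s_j\ge p_i-p_j$.

A string has at most $F$ monomials of degree at most $2D$. The features of document $k$ are the number $\pi_k$, these monomials of $\omega_k$ in a block reserved for position $k$, and $k$ times these monomials of each $\omega_l$.

The features do not depend on the secret, and $s_k$ is one linear function of them for all $k$. There are at most $1+2nF\le d$ features. All features and coefficients have size $d^{O(1)}$. Normalizing gives (1) with $\gamma\ge d^{-C}$.

### C.3 SQ calls reveal little

In the *null* distribution, the labels are independent Bernoulli$(\pi_k)$ variables, independent of the strings. Let $\chi_k=(y_k-\pi_k)/(4\pi_k(1-\pi_k))$ and $\chi_J=\prod_{k\in J}\chi_k$.

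A Bernoulli$(\pi_k+b)$ label has density $1+4b\chi_k$ relative to the null. Expanding the product over $k$, and averaging over $\xi$ on irregular lists, shows that our distribution has density

$$1+\sum_{J\ne\emptyset}C_J\chi_J$$

on both kinds of list.

For a function $f$ of the strings that depends on a uniformly random secret, define

$$\rho(f)=\sup_{\|\phi\|_2\le1}\mathbb E_{\rm secret}\langle f,\phi\rangle^2.$$

This is the top eigenvalue of $\mathbb E[f\otimes f]$. It is therefore multiplicative over factors belonging to different positions. Also, $\sqrt\rho$ obeys the triangle inequality, and $\rho(I_k)\le1$.

A fixed set of size at least $M/2$ lies in $S_k$ with probability at most $2^{-M/2}$. Cauchy–Schwarz in the Fourier basis thus gives $\rho(B_k)\le2^{-M/2}$. Consequently $\rho(B_kI_k)\le(2^{-M/4}+\varepsilon)^2\le\varepsilon$. For every nonempty $J$,

$$\rho(C_J)\le\max(2^{-M/2},\varepsilon^r)\le d^{-4K}.$$

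Take an SQ function $\phi$, and let $\phi_J$ be the null average of $\phi\chi_J$ over the labels. The $\chi_J$ are orthogonal with norms at most 1, so $\sum_J\|\phi_J\|_2^2\le1$.

The true and null means of $\phi$ differ by $\sum_{J\ne\emptyset}\langle C_J,\phi_J\rangle$. The signs $\zeta_k$ make these terms orthogonal as functions of the secret. The difference therefore has second moment at most $d^{-4K}$. Its absolute value exceeds $d^{-K}$ with probability at most $d^{-2K}$.

### C.4 The precision gap

Run the algorithm with null answers, and append one call that measures the precision of its output. By a union bound, with probability at least $1-2d^{-K}$ over the secret and the algorithm's coins, all these answers are within tolerance. Some fixed secret attains this probability.

Use that secret, with the oracle that returns the null answer whenever it is valid. Under the null, every rule has expected precision at most $0.52$. So for large $d$, with probability at least $0.9$, the output has true expected precision at most $0.53$.

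The ranker $u$ sorts $p$ on every list. On a regular list, its top half is at least as good as choosing the document with larger $B_k$ from each consecutive pair. Since the $B_k$ are independent and centered,

$$\mathbb E\max(B_1,B_2)=\tfrac12\mathbb E|B_1-B_2|\ge\tfrac12\mathbb E|B_1|\ge\tfrac38,$$

and likewise for the other pairs. Irregular lists have probability at most $2n\varepsilon^2\le0.01$, and all their means are at least $1/2$. Hence $u$ has expected precision at least $1/2+3/32-0.01/4>0.59$. The gap exceeds $1/20$. ∎

## References

[1] S. Acharyya, O. Koyejo, and J. Ghosh. Learning to rank with Bregman divergences and monotone retargeting. In *UAI*, 2012.

[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[3] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. In *FOCS*, 1996.

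[4] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

[5] T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

[6] S. Chaudhuri and A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[7] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[8] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

[9] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[10] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

[11] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

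[12] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

[13] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Linear label ranking with bounded noise. In *NeurIPS*, 2022.

[14] A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615, 2023.

[15] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

[16] S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

[17] A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. In *COLT*, 2009.

[18] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

[19] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. In *FOCS*, 2025.

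[20] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 73:291–341, 1996.

[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[22] J. Wang, J. Wan, Y. Zhang, and S. C. H. Hoi. SOLAR: Scalable online learning algorithms for ranking. In *ACL*, 2015.
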